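# The Quadratic Cost of Saving Memory in Fixed-Horizon Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much accuracy is lost when fixed-horizon values are learned with less memory than fixed-horizon temporal difference learning (FHTD) uses. The setting is tabular on-policy prediction in a time-homogeneous process with $S$ states and horizon $H$. The learner makes one pass over $T$ episodes with uniform starts, where $T$ is at least a large fixed polynomial in the problem size. On each process we compare its squared error with the Cramér–Rao variance, which averaged FHTD attains with $O(SH)$ stored numbers.

We show that every learner with $B$ bits of memory, $S\le B\le SH$, is worse on some process by a factor $H^{-\delta}(SH/B)^2$. Here $\delta>0$ is any constant, $H$ is large, and $S$ is at least quasi-polynomial in $H$. A blocked variant of FHTD matches this bound up to a factor $O(H^\delta\log^2T)$ once $B$ exceeds a constant times $S\log T$. For all $S\ge16H$ we prove the weaker bound $\Omega(SH/B)$. The lower bounds apply to $n$-step bootstrapping, shared weights, and any other use of $B$ bits.

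## 1 Prediction and Span

Temporal difference (TD) methods (Sutton 1988) learn a discounted prediction with one number per state, however far ahead the prediction looks. Van Hasselt and Sutton (2015) call this property *independence of span*. It has no asymptotic statistical cost, because TD with iterate averaging attains the optimal error on each individual process (Khamaru et al. 2021).

De Asis, Chan, Pitis, Sutton, and Graves (2020) replace the discount by a fixed horizon $H$. Their FHTD algorithm gains stability by letting each horizon bootstrap from the one before it, and so it stores $H$ value functions. To reduce this overhead they propose $n$-step bootstrapping, which keeps about $H/n$ of them, and sharing weights across horizons. This leaves open whether the $H$ value functions are needed by the problem or only by the algorithm.

We show that they are needed by any learner that is to be as accurate as FHTD on every process. We also determine the price of storing less, for large state spaces and long streams. Dividing the memory by $K$ multiplies the squared error by $K^2$ on some process, and need not do worse on any, up to factors of $H^\delta$ and logarithms. In this regime a learner with $O(S)$ numbers loses a factor of nearly $H^2$, while for a discounted prediction of the same span it loses nothing.

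The square has a simple origin. FHTD uses a transition $s\to s'$ by pairing all horizons of $s$ with all horizons of $s'$. A learner that holds the horizons of a $1/K$ fraction of the states can do this for a $1/K^2$ fraction of the transitions. The difficulty is to exclude better uses of memory, such as holding a few horizons, or a sketch of them, for every state. Our main construction does this by hiding an expander with nearly $SH$ vertices in the timing of a process with $S$ states.

## 2 Reward Processes and Bounded Memory

A fixed policy turns an MDP into a Markov reward process. It has $S$ states, an unknown transition matrix $P$, and a known reward vector $r\in[-1,1]^S$. Its fixed-horizon values are
$$v^0=0,\qquad v^h=r+Pv^{h-1}.$$

The learner sees $T$ independent episodes. Each starts in a uniformly random state and lasts $L$ transitions. Taking $L=1$ gives independent transitions, and $L\ge H$ gives complete returns. We write $d(s)\ge1/S$ for the expected number of transitions out of $s$ in one episode.

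Throughout, $S\ge H\ge5$ and
$$T\ge(SHL)^{C_0}\tag{1}$$
for a sufficiently large absolute constant $C_0$. The letters $c$ and $C$ denote positive absolute constants.

A *$B$-bit learner* reads the episodes once, in order, and then outputs an estimate $\hat v$ of $v^H$. Our algorithms are charged for all of their working memory. Our lower bounds charge only for the $B$ bits carried from one episode to the next. They allow free computation, free randomness, and a free episode counter.

For a state $s_0$, define
$$\phi_s(s')=\sum_{k=0}^{H-1}P^k(s_0,s)\,v^{H-1-k}(s'),\qquad \sigma^2(s_0)=\sum_s\frac{\operatorname{Var}_{s'\sim P(s,\cdot)}\phi_s(s')}{d(s)}.\tag{2}$$
The number $\phi_s(s')$ is the derivative of $v^H(s_0)$ with respect to $P(s,s')$, so $\sigma^2(s_0)/T$ is the Cramér–Rao variance. We will only use the fact that FHTD attains it.

**Definition 1.** A learner has *data cost* $\kappa$ if, for all $P$, $r$, and $s_0$,
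$$\mathbb E\big(\hat v(s_0)-v^H(s_0)\big)^2\le\kappa\,\frac{\sigma^2(s_0)}T+T^{-5/4}.$$

Since the leading term scales as $1/T$, the data cost is the usual measure of how many times more data a learner needs.

Earlier work measures the memory needed for long horizons in other ways. With a known model, Skitsas et al. (2022) solve finite-horizon problems in space logarithmic in $H$. Worst-case sample complexity of model-free methods in time-homogeneous MDPs is studied in arXiv:2612.20059. Our benchmark is instead the process-by-process one of Khamaru et al. (2021), who treat discounted values.

The closest lower bounds come from streaming algorithms. Jin (2019) shows that sampling an $H$-step walk on a directed graph with $S\ge2H$ vertices needs $\Omega(SH)$ bits, given one pass over a worst-case edge list. There an edge that is forgotten never returns, whereas our learner sees each transition again and again. For independent samples, Diakonikolas et al. (2019) prove that the sample complexity of uniformity testing grows in proportion to $1/B$. Barnes, Han, and Özgür (2020) bound the trace of the Fisher information in a $B$-bit message, and Wu, Wang, and Deng (2026) track this trace in streaming mean estimation. We use the trace bound, and must also control how well the learner can aim its information in an unknown direction. We know of no earlier published bound on the memory needed to attain (2).

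## 3 Fixed-horizon TD with Less Memory

### 3.1 Averaged FHTD

After a transition $s\to s'$, one-step FHTD performs
$$V^h(s)\leftarrow V^h(s)+\alpha\big[r(s)+V^{h-1}(s')-V^h(s)\big],\qquad h=1,\dots,H,$$
with $V^0=0$. We start from zero and take $\alpha=T^{-2/3}$. We output the average of the tables held between episodes, omitting the first $\lceil T^{5/6}\rceil$.

**Proposition 1.** *Averaged FHTD uses $O(SH\log T)$ bits and has data cost $2$. Averaged TD(0) for the discounted value $v_\gamma$, with $\gamma=1-1/H$, has data cost $2$ with $O(S\log T)$ bits. For the latter, (2) is taken with $\phi_s(s')=\sum_{k\ge0}\gamma^{k+1}P^k(s_0,s)v_\gamma(s')$.*

*Proof.* Appendix A gives a finite-sample version of the argument of Polyak and Juditsky (1992). ∎

### 3.2 Blocked FHTD

Split the states into $K\le H$ groups of size at most $\lceil S/K\rceil$. Suppose for now that we can look up entries of a fixed approximation $\tilde P$ of $P$. Let $\tilde v^h$ be its fixed-horizon values, and let
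$$\tilde\delta^h(s,s')=r(s)+\tilde v^{h-1}(s')-\tilde v^h(s)$$
be the corresponding TD errors. *Blocked FHTD* sets $\hat v=\tilde v^H$ and then runs one phase for each ordered pair of groups $(\mathcal G,\mathcal G')$.

1. Compute $\tilde v^1,\dots,\tilde v^H$ in turn, keeping their entries on $\mathcal G\cup\mathcal G'$.
2. Read $\lfloor T/(2K^2)\rfloor$ new episodes. For $s\in\mathcal G$, let $\Delta^h(s)$ be the average of $\mathbf 1\{s'\in\mathcal G'\}\,\tilde\delta^h(s,s')$ over all observed transitions out of $s$. For unvisited states and states outside $\mathcal G$, let $\Delta^h(s)=0$.
3. Add $\sum_{k<H}\tilde P^k\Delta^{H-k}$ to $\hat v$.

The matrix $\tilde P$ is too large to store, so each entry is estimated from new episodes whenever it is needed. The estimate is rounded to a shifted grid, chosen so that repeated estimates give the same answer. Shifted rounding is borrowed from Saks and Zhou (1999) and from replicable learning (Impagliazzo et al. 2022).

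**Theorem 1.** *Blocked FHTD uses $O((SH/K)\log T)$ bits and has data cost $8K^2$. Hence, for every $B\ge CS\log T$, some $B$-bit learner has data cost $C(1+SH\log T/B)^2$.*

*Proof.* The details are in Appendix B. The phases partition the second moment in (2), and each phase receives a $1/(2K^2)$ share of the episodes. ∎

## 4 Lower Bounds for Fixed-horizon Prediction

We first turn a certain kind of weighted graph into a reward process. We then show that the data cost is controlled by the small-set expansion of the graph. Finally, we build a graph with nearly optimal expansion.

### 4.1 Slot Graphs as Reward Processes

Let $S\ge16H$ and $S\le B\le SH$. Put $n=H-3$ and $n_0=\lfloor n/2\rfloor$.

**Definition 2.** A *slot graph* has left vertices $I$ and right vertices $J$, with $S/16\le|I|\le S/8$ and $|J|\le S/8$. It has weights $\omega_{ij}\ge0$ satisfying
$$\sum_j\omega_{ij}\le\frac1{|I|},\qquad|\omega|:=\sum_{i,j}\omega_{ij}\ge\frac1H.$$
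Pairs of positive weight are *edges*. Each vertex owns at most $H$ *slots*. A left slot $p$ carries a vector $x_p\in\{-1,0,1\}^{n_0}$, and a right slot $p'$ carries a vector $y_{p'}\in\{-1,0,1\}^{n_0}$. For every edge $e=(i,j)$, one pair $(p_e,p'_e)$ of slots of $i$ and $j$ has $\langle x_{p_e},y_{p'_e}\rangle=1$. Every other pair of slots of $i$ and $j$ has inner product $0$.

For functions $F$ and $G$ from the left and right slots to $[0,1]$, write $\omega(F,G)=\sum_e\omega_eF(p_e)G(p'_e)$. Define
$$\beta(\omega)=10B\max_e\omega_e+\max\Big\{\omega(F,G):\ \sum_pF(p)\le10B,\ \sum_{p'}G(p')\le10B\Big\}.$$
The second term measures how much edge weight about $B$ slots on each side can cover. The bounds on $B$ and $|\omega|$ give $S^{-2}\le\beta(\omega)\le11S^2$.

Assign signs $a_p,b_{p'}\in\{\pm1\}$ to the slots. Define vectors in $\mathbb R^n$, padded with zeros, by
$$u_i=\Big(\sum_{p\in i}a_px_p,\ 0\Big),\qquad w_j=\Big(\sum_{p'\in j}b_{p'}y_{p'},\ -\sum_{p'\in j}b_{p'}y_{p'}\Big).$$
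Their entries are at most $H$ in absolute value, and $\sum_kw_j(k)=0$. On an edge $e=(i,j)$,
$$g_e:=\langle u_i,w_j\rangle=a_{p_e}b_{p'_e}\in\{\pm1\}.$$

Let $\tau=S^{10}$ and $\lambda=1/(5\tau H)$. For $\theta\in[0,1]$, the process $P_{a,b,\theta}$ has the following states, where $\xi,\xi'\in\{\pm1\}$.

- **Clock states** $c_1,\dots,c_n$. From $c_k$ the process exits with probability $1/(n-k+1)$, and otherwise moves to $c_{k+1}$. Given an exit, it enters $(i,\xi)$ with probability $(1+\xi\lambda u_i(k))/(2|I|)$.
- **Left states** $(i,\xi)$. For each edge $e=(i,j)$, the process moves to $(j,\xi')$ with probability $|I|\,\omega_e(1+\xi\xi'\theta g_e)/2$. With the remaining probability it moves to a *blank* state.
- **Right states** $(j,\xi')$. The process moves to $z_l$, for $l\in[n]$, with probability $(1+\xi'\lambda w_j(l))/n$. From the blank state, $l$ is uniform.
- **Tail states** $z_1\to z_2\to\dots\to z_{n+1}$, followed by an absorbing state.

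This uses at most $2H+S/2\le S$ states, and the remaining states are absorbing. The rewards are $r(z_n)=1$, $r(z_{n+1})=-1$, and zero elsewhere.

**Lemma 1.** *Let $\rho=\lambda^2/n^2$. In $P_{a,b,\theta}$, for every $L$,*
$$v^H(c_1)=\frac1n+\theta\rho|\omega|,\qquad\sigma^2(c_1)\le8\rho^2|\omega|+S^2\theta^2.$$

*Proof.* From $c_1$ the process reaches a left state at a uniform time $k\in[n]$, and enters some $z_l$ at time $k+2$. The $H$-step return is $1$ if the state at time $H-1$ is $z_n$, and $0$ otherwise. It therefore equals $\mathbf 1\{l=k\}$. Summing over $\xi$ gives
$$P^{k+1}\big(c_1,(j,\xi')\big)=\frac1{2n}\sum_i\omega_{ij}\big(1+\xi'\theta\lambda g_{ij}u_i(k)\big).\tag{3}$$
Hence
$$v^H(c_1)=\frac1n+\theta\rho\sum_{i,j}\omega_{ij}g_{ij}\langle u_i,w_j\rangle=\frac1n+\theta\rho|\omega|.$$

For the variance, first let $s=(i,\xi)$. Since $w_j$ sums to zero,
$$\phi_s(j,\xi')=\sum_{k=1}^n\frac{1+\xi\lambda u_i(k)}{2n|I|}\cdot\frac{1+\xi'\lambda w_j(k)}n=\phi_s(\text{blank})+\frac{\xi\xi'\rho\,g_{ij}}{2|I|}.$$
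As $d(s)\ge1/S$, the left states contribute at most $S\rho^2|\omega|/(2|I|)\le8\rho^2|\omega|$ to (2).

If $s$ is a right state, $\phi_s(z_l)$ is (3) with $k=l$, which is within $\theta$ of a constant. If $s$ is blank, $\phi_s(z_l)$ is constant in $l$. Conditioned on the exit time and the left state, the expected return is within $\theta$ of $1/n$. So at a clock state, too, $\phi_s$ is within $\theta$ of a constant on the possible successors. Each of these states contributes at most $S\theta^2$. All other transitions are deterministic. ∎

### 4.2 What a Bounded Memory Retains

Each observed edge $e$ supplies a sign with mean $\theta g_e$. To gather evidence about $\theta$, the learner must keep statistics of these signs that are aligned with the unknown $g$. The next lemma bounds the alignment of any fixed choice of statistics, with an exceptional part small enough to sum over all memory states.

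We use an inequality of Talagrand (1988). If $A\subseteq\{\pm1\}^D$ is nonempty and $a$ is uniform on $\{\pm1\}^D$, then
$$\mathbb E\exp\big(\operatorname{dist}(a,\operatorname{conv}A)^2/8\big)\le1/\Pr(a\in A),\tag{4}$$
where the distance is Euclidean.

**Lemma 2.** *Fix $e_1,\dots,e_\tau$, each either an edge or empty, and let $\hat\omega_e$ be the fraction of them equal to $e$. Let $g=(g_{e_t})_{t\le\tau}$, with $0$ in the empty positions. Fix a matrix $0\preceq Q\preceq\mathrm{Id}$ with $\operatorname{tr}Q\le2B$. For independent uniform signs $a,b$,*
$$\mathbb E\big(g^\top Qg-144\,\tau\beta(\hat\omega)\big)_+\le4\tau\,25^Be^{-5B}.$$

*Proof.* Fix a unit vector $\zeta\in\mathbb R^\tau$. Then $\langle\zeta,g\rangle=\sqrt\tau\,a^\top Mb$, where the entry of $M$ at $(p_e,p'_e)$ is
$$M_e=\tau^{-1/2}\sum_{t:\,e_t=e}\zeta_t$$
and all other entries vanish. By Cauchy–Schwarz, $\sum_{e:\hat\omega_e>0}M_e^2/\hat\omega_e\le1$. In particular, $\|M\|_F^2\le\max_e\hat\omega_e$.

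Call a vector $x$ *small* if $\|x\|_\infty\le2$ and $\|x\|_2^2\le40B$. If $A$ has measure at least $1/2$, then by (4) a uniform sign vector is a point of $\operatorname{conv}A$ plus a small vector, except with probability $2e^{-5B}$.

Apply this to $b$ and the set $\{b:\|Mb\|_2\le2\|M\|_F\}$, which has measure at least $3/4$ by Markov's inequality. Then, given $b$, apply it to $a$ and the set $\{a:a^\top Mb\le0\}$. Except with probability $4e^{-5B}$, we obtain $b=b'+y$ and $a=a'+x$ with $x,y$ small, and
$$a^\top Mb\le x^\top Mb'+x^\top My\le4\sqrt{10B\max_e\hat\omega_e}+\Big(\sum_e\hat\omega_e\,x(p_e)^2y(p'_e)^2\Big)^{1/2}\le6\sqrt{\beta(\hat\omega)}.$$
The last step takes $F=x^2/4$ and $G=y^2/4$ in the definition of $\beta$.

Now let $\Pi$ be an orthogonal projection of rank at most $2B$. The unit sphere of its range has a $1/2$-net with at most $25^B$ points, and $\|\Pi g\|_2\le2\max_\zeta\langle\zeta,g\rangle$ over this net. Thus $\|\Pi g\|_2^2\le144\tau\beta(\hat\omega)$ except with probability $4\cdot25^Be^{-5B}$. Since always $\|g\|_2^2\le\tau$, the claim holds for $Q=\Pi$. Diagonalizing a general $Q$ shows that it is a convex combination of such projections, and the left side of the claim is convex in $Q$. ∎

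**Proposition 2.** *For every slot graph, a $B$-bit learner with data cost $\kappa$ satisfies $\kappa\ge c\,|\omega|/\beta(\omega)$.*

*Proof.* Write $\beta=\beta(\omega)$ and set $\theta^2=1/(20000\,T\beta)$. All of $\tau,\rho,|\omega|,\beta$ lie between $S^{-C}$ and $S^C$, so (1) gives
$$\tau\theta^2\le\min(1,\beta),\qquad S^2\theta^2\le\rho^2|\omega|,\qquad(\theta\rho|\omega|)^2\ge16\,T^{-5/4}.\tag{5}$$
We will find signs $a,b$ for which the learner cannot distinguish $P_{a,b,\theta}$ from $P_{a,b,0}$.

*Step 1: separating the signal.* Generate an episode by running the process until absorption and keeping the first $L$ transitions. The run uses at most one edge. Let its *context* record:

- the start state, the clock path, and the left state, if there is one;
- the edge used, if there is one;
- if a right vertex $j$ is visited, two independent tail indices $l_+$ and $l_-$, drawn from the rows of $(j,+)$ and $(j,-)$;
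- if the blank state is visited, its tail index.

If an edge $e$ is used, let $Y=\xi\xi'$, which has mean $\theta g_e$ given the context. Otherwise let $Y$ be an independent fair sign. The episode is a function of the context and $Y$.

The law of the context does not depend on $\theta$. Relative to its law at $\lambda=0$, which does not involve $a,b$, it has density at most $(1+\lambda H)^3$. For $\tau$ contexts together, the density is at most $e^{3/5}<2$.

An edge $e$ is used with probability at most $\omega_e$. The empirical weights $\hat\omega$ of $\tau$ contexts therefore satisfy
$$\mathbb E\sum_e(\hat\omega_e-\omega_e)_+\le\sum_e\sqrt{\omega_e/\tau}\le S^{-4}.$$
It follows that
$$\mathbb E\,\beta(\hat\omega)\le\beta+(10B+1)S^{-4}\le12\beta.\tag{6}$$

*Step 2: one block.* Cut the stream into at most $2T/\tau$ blocks of $\tau$ episodes, padding the last with episodes that the learner ignores. Condition on the learner's coins, its memory at the start of a block, and the contexts of that block. Its memory $m'$ at the end of the block is then a function of $Y\in\{\pm1\}^\tau$. With $\mathbb E_0$ denoting expectation over uniform $Y$, put
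$$Z=\mathbb E_0[Y\mid m'],\qquad Q=\mathbb E_0\,ZZ^\top.$$
The matrix $Q$ is determined by what we conditioned on, and does not otherwise involve $a,b$.

Jensen's inequality gives $Q\preceq\mathrm{Id}$. Pinsker's inequality and the independence of the $Y_t$ give the trace bound of Barnes, Han, and Özgür (2020) in the form
$$\operatorname{tr}Q\le2\sum_t\mathrm I(Y_t;m')\le2\,\mathrm I(Y;m')\le2B.$$

The likelihood ratio of $Y$ under $\theta$, relative to $0$, is
$$\prod_t(1+\theta g_tY_t)=1+\theta\langle g,Y\rangle+R,$$
where $\mathbb E_0R^2\le e^{\tau\theta^2}-1-\tau\theta^2\le\tau^2\theta^4$. The KL divergence between the two laws of $m'$ is at most their $\chi^2$ divergence, which is
$$\mathbb E_0\big(\theta\langle g,Z\rangle+\mathbb E_0[R\mid m']\big)^2\le2\theta^2g^\top Qg+2\tau^2\theta^4.\tag{7}$$

*Step 3: averaging over the signs.* Draw $a,b$ uniformly and run the learner on $P_{a,b,\theta}$. The matrix $Q$ of a block is now correlated with $a,b$, through the starting memory and the contexts.

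To remove this correlation, bound $(g^\top Qg-144\tau\beta(\hat\omega))_+$ by its sum over all $2^B$ starting memories. Then replace the law of the contexts by its law at $\lambda=0$, losing a factor $2$. Lemma 2 now applies to every term, so
$$\mathbb E\big(g^\top Qg-144\tau\beta(\hat\omega)\big)_+\le8\tau\,50^Be^{-5B}\le8\tau e^{-S}\le\tau\beta.$$
Together with (6), this gives $\mathbb E\,g^\top Qg\le2000\,\tau\beta$.

For fixed $a,b$, apply the chain rule for KL divergence to the coins, the contexts, and the memories at block boundaries. By (7) and (5), the divergence between the runs on $P_{a,b,\theta}$ and $P_{a,b,0}$ has average at most
$$\frac{2T}\tau\big(4000\,\theta^2\tau\beta+2\tau^2\theta^4\big)\le8004\,T\theta^2\beta<\frac12.$$
So for some $a,b$, the two laws of the output are within total variation distance $1/2$.

*Step 4: the error.* By Lemma 1, the two values of $v^H(c_1)$ differ by $\theta\rho|\omega|$. At any output, the two squared errors sum to at least $(\theta\rho|\omega|)^2/2$. The two output laws share mass at least $1/2$, so one mean squared error is at least $(\theta\rho|\omega|)^2/8$.

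By Lemma 1 and (5), both processes have $\sigma^2(c_1)\le9\rho^2|\omega|$. Definition 1 and the last inequality in (5) give
$$\frac{9\kappa\rho^2|\omega|}T\ge\frac{(\theta\rho|\omega|)^2}{16}.$$
Substituting the value of $\theta$ proves the claim. ∎

### 4.3 An Expanding Slot Graph

The obvious slot graph gives each vertex one slot per coordinate. Its edges join slots with the same coordinate, so a $1/K$ fraction of the slots covers a $1/K$ fraction of the weight. To reach $1/K^2$, we must prevent the two sides from agreeing on which slots to keep.

**Colors.** Let $\ell=\lceil\log_2H\rceil$ and $\eta=1/\ell$, and choose a prime $q\in[\ell^2,2\ell^2]$. Following Nisan and Wigderson (1994), consider the graphs in $\mathbb F_q^2$ of the polynomials of degree less than $\ell$. We call these sets *colors*. There are $N=q^\ell\ge H^2$ of them. Each has $q$ points, and two distinct colors share at most $\eta q$ points.

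Fix $\delta\in(0,1)$ and let $m=\lceil(8q^4)^{2/\delta}\rceil$. Let $t$ be the largest integer with $(2q^2m)^t\le n_0$. We take $H$ large enough that $t\ge1$.

Put $\mathcal A=[t]\times[m]\times[m]$. For an array $X\in\{0,1\}^{\mathcal A\times\mathbb F_q^2}$ and a color $U$, define $X[U]\in\mathbb Z^{\mathcal A}$ by
$$X[U]_\alpha=\sum_{c\in U}X_{\alpha,c}.$$
For uniform $X$, the law $\pi$ of $X[U]$ is a product of $\mathrm{Binomial}(q,1/2)$ laws. Let $\Pi_U$ denote conditional expectation given $X[U]$.

Sums over different colors are nearly independent. The next lemma makes this precise. Its correlation estimate is a form of the one for partial sums in Dembo, Kagan, and Shepp (2001). We also use the inequality of Bonami (1970): if $F^{=d}$ is the degree-$d$ part of the Walsh expansion of $F$, then
$$\sum_d\eta^d\|F^{=d}\|_2^2\le\|F\|_{1+\eta}^2.$$

**Lemma 3.** *For every real function $F$ of $X$, all weights $0\le W(U)\le2$, and a uniform color $U$,*
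$$\mathbb E_U\,W(U)\|\Pi_UF\|_2^2\le(\mathbb E\,W)\,\|F\|_{1+\eta}^2+\frac2N\|F\|_2^2.$$

*Proof.* For $\mathbf d\in\{0,\dots,q\}^{\mathcal A}$, let
$$\chi_{U,\mathbf d}=\prod_{\alpha\in\mathcal A}\left[\binom q{d_\alpha}^{-1/2}\sum_{\substack{Z\subseteq U\\|Z|=d_\alpha}}\ \prod_{c\in Z}(-1)^{X_{\alpha,c}}\right].$$
These functions form an orthonormal basis for the functions of $X[U]$. Let $F_{\mathbf d}$ be the part of the Walsh expansion of $F$ that has degree $d_\alpha$ in the variables $X_{\alpha,\cdot}$, for every $\alpha$. Then $\|\Pi_UF\|_2^2=\sum_{\mathbf d}\langle F_{\mathbf d},\chi_{U,\mathbf d}\rangle^2$.

Write $|\mathbf d|=\sum_\alpha d_\alpha$. For $U\ne U'$,
$$0\le\langle\chi_{U,\mathbf d},\chi_{U',\mathbf d}\rangle=\prod_\alpha\binom{|U\cap U'|}{d_\alpha}\Big/\binom q{d_\alpha}\le\eta^{|\mathbf d|}.$$
So the Gram matrix of the $N$ vectors $\sqrt{W(U)/N}\,\chi_{U,\mathbf d}$ is nonnegative, and is entrywise at most
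$$\frac{\eta^{|\mathbf d|}}N\sqrt W\sqrt W^{\top}+\frac2N\,\mathrm{Id}.$$
Its norm is therefore at most $\eta^{|\mathbf d|}\,\mathbb EW+2/N$, which gives
$$\mathbb E_U\,W(U)\langle F_{\mathbf d},\chi_{U,\mathbf d}\rangle^2\le\big(\eta^{|\mathbf d|}\,\mathbb EW+2/N\big)\|F_{\mathbf d}\|_2^2.$$
Sum over $\mathbf d$ and apply Bonami's inequality. ∎

**Vertices.** A *type* is a pair $(X,U)$ of an array and a color. There are $\Theta=N2^{tm^2q^2}$ types. Assume
$$S\ge(16\,\Theta H)^2.\tag{8}$$
Each of $I$ and $J$ contains $\nu=\lfloor S/(8\Theta)\rfloor$ copies of every type. Each vertex owns $k=m^t\le H$ slots, indexed by $[m]^t$.

**Edges.** For $f,f'\in[m]^t$, let $E^{ff'}\in\{0,1\}^{\mathcal A}$ have ones exactly at the positions $(\iota,f_\iota,f'_\iota)$, for $\iota\in[t]$. The weights $\omega$ are given by the following procedure, whose total mass is at most one.

1. Choose colors $U,U'$ and indices $f,f'$ independently and uniformly.
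2. Choose $z\in\mathbb Z^{\mathcal A}$ with weight $\min\{\pi(z+E^{ff'}),\pi(z)\}$.
3. Independently choose $X$ uniformly subject to $X[U']=z+E^{ff'}$, and $X'$ uniformly subject to $X'[U]=z$.
4. Join a uniform left copy of $(X,U)$ to a uniform right copy of $(X',U')$.

Thus every edge satisfies
$$X[U']-X'[U]=E^{ff'}.\tag{9}$$
Each array is summed over the color of the *other* endpoint.

The weight in step 2 is at most $\pi(z+E^{ff'})$, so $\sum_j\omega_{ij}\le1/|I|$. The mass shared by $\mathrm{Binomial}(q,1/2)$ and its unit shift is one minus its largest atom, which is at least $1/2$. Only $t$ coordinates are shifted, so $|\omega|\ge2^{-t}\ge1/H$.

**Vectors.** Consider slot $h\in[m]^t$ of a left vertex of type $(X,U)$, and slot $h'$ of a right vertex of type $(X',U')$. For each $\iota\in[t]$,
$$\big(X[U']-X'[U]\big)_{(\iota,h_\iota,h'_\iota)}=\sum_{c\in\mathbb F_q^2}\sum_{o\in[m]}\Big(X_{(\iota,h_\iota,o),c}\,\mathbf 1\{c\in U',\,o=h'_\iota\}-\mathbf 1\{c\in U,\,o=h_\iota\}\,X'_{(\iota,o,h'_\iota),c}\Big).$$
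The right side is an inner product of two vectors in $\{-1,0,1\}^{2q^2m}$. One depends only on the left slot, and the other only on the right slot.

Give each slot the tensor product of its $t$ vectors, padded with zeros to length $n_0$. On an edge, (9) shows that the inner product of slots $h$ and $h'$ is
$$\prod_{\iota=1}^tE^{ff'}_{(\iota,h_\iota,h'_\iota)}=\mathbf 1\{h=f,\ h'=f'\}.$$
We have therefore built a slot graph, in which the edge above joins slots $f$ and $f'$.

**Lemma 4.** *Let $\mu\ge1/H$. If $F$ and $G$ take values in $[0,1]$ and have averages at most $\mu$ over the left and right slots, then $\omega(F,G)\le18\mu^2$.*

*Proof.* We may assume $\mu\le1$. Averaging over the copies of each type gives functions $F_{U,f}(X)$ and $G_{U',f'}(X')$. Bound the minimum in step 2 by the geometric mean, and apply Cauchy–Schwarz to the sum over $z$. This gives
$$\omega(F,G)\le\mathbb E_{U,U',f,f'}\ \|\Pi_{U'}F_{U,f}\|_2\,\|\Pi_UG_{U',f'}\|_2.$$

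Put $\bar F(U,f)=\mu+\mathbb E_XF_{U,f}$, and define $\bar G(U',f')$ in the same way. Both lie in $[1/H,2]$ and have mean at most $2\mu$. By the AM–GM inequality,
$$\omega(F,G)\le\frac12\,\mathbb E\Big[\frac{\bar G}{\bar F}\|\Pi_{U'}F_{U,f}\|_2^2\Big]+\frac12\,\mathbb E\Big[\frac{\bar F}{\bar G}\|\Pi_UG_{U',f'}\|_2^2\Big].\tag{10}$$

Fix $(U,f)$. Since $0\le F\le1$, we have $\|F_{U,f}\|_2^2\le\bar F$ and
$$\|F_{U,f}\|_{1+\eta}^2\le\bar F^{2/(1+\eta)}\le H^{2\eta}\bar F^2\le4\bar F^2.$$
Lemma 3, with $W(U')=\mathbb E_{f'}\bar G(U',f')$, gives
$$\mathbb E_{U',f'}\ \bar G\,\|\Pi_{U'}F_{U,f}\|_2^2\le8\mu\bar F^2+2\bar F/N.$$
Divide by $\bar F$ and average over $(U,f)$. The first expectation in (10) is at most $16\mu^2+2/N\le18\mu^2$. The second is bounded in the same way. ∎

Combining the construction with Proposition 2 gives the main result.

**Theorem 2.** *Let $S\le B\le SH$, let $L\ge1$ be arbitrary, and assume (1). Suppose a $B$-bit learner has data cost $\kappa$.*

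*(i) For every $\delta\in(0,1)$ there is a constant $C_\delta$ such that, if $H\ge C_\delta$ and $S\ge\exp\big((\log H)^{C_\delta}\big)$, then*
$$\kappa\ge H^{-\delta}\Big(\frac{SH}B\Big)^2.$$

*(ii) If $H\ge5$ and $S\ge16H$, then $\kappa\ge c\,SH/B$.*

*Proof.* (i) For fixed $\delta$, the numbers $q,m,t$ are polylogarithmic in $H$. So (8) holds for a suitable $C_\delta$.

Since $\nu\ge S/(16\Theta)$, (8) gives $\nu^2\ge Sk^2$. Using $B\ge S$,
$$10B\max_e\omega_e\le\frac{10B}{\nu^2}\le10\Big(\frac B{Sk}\Big)^2.$$
Lemma 4 applies with $\mu=10B/(|I|k)\ge1/H$. Together these give $\beta(\omega)\le C(B/(Sk))^2$, and Proposition 2 yields
$$\kappa\ge c\,(m^2/2)^t\,(S/B)^2.$$
The choice of $m$ ensures $m^2/2\ge(2q^2m)^{2-\delta/2}$. By the maximality of $t$,
$$(m^2/2)^t\ge\Big(\frac{n_0}{2q^2m}\Big)^{2-\delta/2}.$$
For large $H$ this exceeds $H^{2-\delta}/c$.

(ii) Take $|I|=\lfloor S/8\rfloor$ and $J=[n_0]$, with all weights equal to $1/(|I|n_0)$. Each left vertex has $n_0$ slots, carrying the standard basis vectors. Right vertex $j$ has one slot, carrying the $j$th basis vector. Then $|\omega|=1$. Each left slot lies on exactly one edge, so $\beta(\omega)\le20B/(|I|n_0)$. Apply Proposition 2. ∎

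## 5 Discussion and future work

In the range of Theorem 2(i), and for $B\ge CS\log T$, the least possible data cost $\kappa^*$ satisfies
$$H^{-\delta}\Big(\frac{SH}B\Big)^2\ \le\ \kappa^*\ \le\ C\Big(\frac{SH}B\Big)^2\log^2T.$$

Suppose $S$ is quasi-polynomial in $H$, $T$ is polynomial in $S$, and numbers have $O(\log T)$ bits. Then $\log T$ is polylogarithmic in $H$, and the following hold up to such factors.

- The $n$-step method with $n=\sqrt H$, which minimizes the operation count in De Asis et al. (2020), has data cost at least $H^{1-\delta}$. So does every other method with the same memory.
- A method with $O(S)$ numbers, including any weights and replay buffer, has data cost at least $H^{2-\delta}$. Discounted TD with the same memory and span has constant data cost.

For all $S\ge16H$, Theorem 2(ii) shows that constant data cost requires $\Omega(SH)$ bits. The storage of one-step FHTD is therefore optimal up to the word length.

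These results compare learners process by process, at high accuracy. The hard processes have small Cramér–Rao variance, and we have not optimized the exponent $C_0$. The bounds say nothing about minimax error, and they concern one pass over passively collected data.

Several questions remain. We do not know whether the exponent two holds when $S$ is polynomial in $H$, where our bounds leave a gap between $SH/B$ and its square. We also do not know whether the factor $H^{-\delta}$ can be removed. Finally, it would be useful to identify natural classes of processes on which shared weights lose no accuracy.

## References

- Barnes, L. P.; Han, Y.; and Özgür, A. 2020. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*. arXiv:1902.02890.
- Bonami, A. 1970. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier* 20.
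- De Asis, K.; Chan, A.; Pitis, S.; Sutton, R. S.; and Graves, D. 2020. Fixed-horizon temporal difference methods for stable reinforcement learning. *AAAI*. arXiv:1909.03906.
- Dembo, A.; Kagan, A.; and Shepp, L. A. 2001. Remarks on the maximum correlation coefficient. *Bernoulli* 7.
- Diakonikolas, I.; Gouleakis, T.; Kane, D. M.; and Rao, S. 2019. Communication and memory efficient testing of discrete distributions. *COLT*. arXiv:1906.04709.
- Impagliazzo, R.; Lei, R.; Pitassi, T.; and Sorrell, J. 2022. Reproducibility in learning. *STOC*.
- Jin, C. 2019. Simulating random walks on graphs in the streaming model. *ITCS*. arXiv:1811.08205.
- Khamaru, K.; Pananjady, A.; Ruan, F.; Wainwright, M. J.; and Jordan, M. I. 2021. Is temporal difference learning optimal? An instance-dependent analysis. *SIAM Journal on Mathematics of Data Science*. arXiv:2003.07337.
- Nisan, N., and Wigderson, A. 1994. Hardness vs randomness. *JCSS* 49.
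- Optimal model-free sample complexity for time-homogeneous MDPs. 2026. arXiv:2612.20059.
- Polyak, B. T., and Juditsky, A. B. 1992. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization* 30.
- Saks, M., and Zhou, S. 1999. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *JCSS* 58.
- Skitsas, K.; Papageorgiou, I. G.; Talebi, M. S.; Kantere, V.; Katehakis, M. N.; and Karras, P. 2022. SIFTER: Space-efficient value iteration for finite-horizon MDPs. *PVLDB* 16.
- Sutton, R. S. 1988. Learning to predict by the methods of temporal differences. *Machine Learning* 3.
- Talagrand, M. 1988. An isoperimetric theorem on the cube and the Kintchine–Kahane inequalities. *Proceedings of the AMS* 104.
- van Hasselt, H., and Sutton, R. S. 2015. Learning to predict independent of span. arXiv:1508.04582.
- Wu, Z.; Wang, Z.; and Deng, M. 2026. The cost of working memory in streaming mean estimation. arXiv:2610.39540.

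## Appendix A: Analysis of Averaged FHTD

In both appendices, $O^*(\cdot)$ hides a factor $(SHL)^C$, with $C$ independent of $C_0$. A root mean squared error of at most $K'\sigma/\sqrt T+O^*(T^{-2/3})$ implies data cost $2K'^2$, by squaring and using (1).

View the table as one vector $V$. For FHTD, define $\Gamma$ by $(\Gamma V)^h=PV^{h-1}$, with $V^0=0$. For discounted TD, let $\Gamma=\gamma P$. In both cases $\Gamma$ is nonnegative, the target is $V_*=(\mathrm{Id}-\Gamma)^{-1}r$, and the vector $x=(\mathrm{Id}-\Gamma)^{-1}\mathbf 1$ has entries in $[1,H]$.

We round each update toward zero to a multiple of $T^{-2}$. By induction, the iterates satisfy $|V^h(s)|\le h$ for FHTD and $|V(s)|\le H$ for TD. This gives the memory bounds.

Let $D$ be diagonal with entries $d(s)$, and let $A=D(\mathrm{Id}-\Gamma)$. Then $\|A^{-1}\|_\infty\le SH$. Since $\alpha L\le1$, the matrix $\mathrm{Id}-\alpha A$ is nonnegative. Moreover,
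$$(\mathrm{Id}-\alpha A)x=x-\alpha D\mathbf 1\le\Big(1-\frac\alpha{SH}\Big)x,$$
and so
$$\|(\mathrm{Id}-\alpha A)^t\|_\infty\le He^{-\alpha t/(SH)}.\tag{11}$$

Let $V_t$ be the table after $t$ episodes, and let $e_t=V_t-V_*$. Let $\Xi_t(V)$ be the sum of the TD-error vectors of the next episode, computed with the table frozen at $V$. Its mean is $-A(V-V_*)$. The table moves by $O^*(\alpha)$ within an episode, so
$$e_{t+1}=(\mathrm{Id}-\alpha A)e_t+\alpha\xi_t+O^*(\alpha^2),\qquad\xi_t=\Xi_t(V_t)+Ae_t.\tag{12}$$
The $\xi_t$ are martingale differences of size $O^*(1)$. The vectors $\xi_t-\Xi_t(V_*)$ are martingale differences of size $O^*(\|e_t\|_\infty)$.

Let $T_0=\lceil T^{5/6}\rceil$. Unrolling (12) and using (11) shows that, for $t\ge T_0$, the $L^2$ norm of $e_t$ is at most
$$O^*(\sqrt\alpha)+O^*\big(e^{-T^{1/6}/(SH)}\big)=O^*(T^{-1/3}).$$
Put $T'=T-T_0$, and sum (12) over $T_0\le t<T$. The averaged error is
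$$\bar e=A^{-1}\Big[\frac1{T'}\sum_t\Xi_t(V_*)+\frac1{T'}\sum_t\big(\xi_t-\Xi_t(V_*)\big)-\frac{e_T-e_{T_0}}{\alpha T'}+O^*(\alpha)\Big].$$
Each of the last three terms has $L^2$ norm $O^*(T^{-2/3})$.

For the first term, expand $A^{-1}=\sum_k\Gamma^kD^{-1}$. The entry of $A^{-1}\Xi_t(V_*)$ at state $s_0$, and at horizon $H$ for FHTD, is the sum of $\psi(s,s')/d(s)$ over the transitions of the episode, where
$$\psi(s,s')=\phi_s(s')-\sum_{s''}P(s,s'')\phi_s(s'').$$
These summands are martingale differences, so the entry has variance $\sigma^2(s_0)$. Since $\sigma=O^*(1)$, we have $\sigma/\sqrt{T'}=\sigma/\sqrt T+O^*(T^{-2/3})$. The root mean squared error is therefore at most $\sigma/\sqrt T+O^*(T^{-2/3})$, which proves Proposition 1. ∎

## Appendix B: Analysis of Blocked FHTD

**Looking up $\tilde P$.** Let $\varepsilon=T^{-1/3}$ and $\zeta=\varepsilon/(2S^2)$. A *query* for $(s,s')$ reads $\lceil T^{3/4}\rceil$ new episodes, and returns $S$ times the fraction that begin with $s\to s'$.

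The algorithm makes $O^*(1)$ queries on a fixed schedule, and these use at most $T/2$ episodes. By Hoeffding's inequality and (1), all answers are within $\zeta/8$ of the true entries except with probability $T^{-2}$.

Consider the $2S^2$ grids $o\zeta+\varepsilon\mathbb Z$, for integers $0\le o<2S^2$. For each grid in turn, query every entry of $P$. Keep the first grid for which all answers are farther than $\zeta/4$ from the grid.

Each true entry is within $3\zeta/8$ of at most one grid, so some grid is kept when the queries are accurate. Every true entry is then farther than $\zeta/8$ from the kept grid. All later answers for that entry therefore lie in the same grid cell as the entry itself.

Define $\tilde P(s,s')$ to be the lower end of that cell, or $0$ if the lower end is negative. Each entry can then be recovered with one query, and
$$0\le\tilde P(s,s')\le P(s,s')\le\tilde P(s,s')+\varepsilon.$$
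Only the index of the grid is stored.

We clip the output to $[-H,H]$, so inaccurate queries add $O^*(T^{-2})$ to the mean squared error. It remains to analyze a run with exact access to a fixed $\tilde P$ as above. The episodes used in the phases are independent of the choice of grid.

**Memory.** Step 1 needs two working vectors and $2H\lceil S/K\rceil$ stored entries. Step 2 needs $O(H\lceil S/K\rceil)$ sums and counters. Step 3 is the recursion $y\leftarrow\tilde Py+\Delta^h$ for $h=1,\dots,H$, started from $y=0$. Since $K\le H\le S$, this is $O(SH/K)$ numbers in total. Multiplication by $\tilde P$ does not increase sup-norm errors, so $O(\log T)$ bits per number keep the arithmetic error below $1/T$.

**Bias.** In the phase $(\mathcal G,\mathcal G')$, put
$$\bar\Delta^h(s)=\mathbf 1\{s\in\mathcal G\}\sum_{s'\in\mathcal G'}P(s,s')\,\tilde\delta^h(s,s').$$
Summed over all phases, these vectors give $(P-\tilde P)\tilde v^{h-1}$. The Bellman equations give
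$$v^H-\tilde v^H=\sum_{k<H}P^k(P-\tilde P)\tilde v^{H-1-k}.$$
If every $\Delta^h$ were replaced by $\bar\Delta^h$, the error of the output would therefore be
$$\sum_{k<H}(\tilde P^k-P^k)(P-\tilde P)\tilde v^{H-1-k}=O^*(\varepsilon^2)=O^*(T^{-2/3}).$$

**Variance.** Let $T_1=\lfloor T/(2K^2)\rfloor\ge T/(4K^2)$. Fix a phase, a horizon $h$, and a state $s\in\mathcal G$. Let $n_s$ count the observed transitions out of $s$, and define
$$x=\Delta^h(s)-\bar\Delta^h(s),\qquad z=\frac{n_sx}{T_1d(s)},\qquad\varrho=1-\frac{n_s}{T_1d(s)}.$$
Here $n_sx$ is the sum of the martingale differences $\mathbf 1\{s'\in\mathcal G'\}\tilde\delta^h(s,s')-\bar\Delta^h(s)$ over those transitions.

Both $z$ and $\varrho$ are averages, over episodes, of independent centered variables of size $O^*(1)$. Their $L^4$ norms are thus $O^*(T^{-1/2})$. Since $x=z+z\varrho+x\varrho^2$ and $|x|\le4H$, replacing $x$ by $z$ changes the output by $O^*(1/T)$ in $L^2$.

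Now define
$$\tilde\psi(s,s')=\sum_{k<H}\tilde P^k(s_0,s)\,\tilde\delta^{H-k}(s,s')=\psi(s,s')+O^*(\varepsilon),$$
with $\psi$ as in Appendix A. After the replacement, the random part of $\hat v(s_0)$ is a sum of martingale differences. In the phase $(\mathcal G,\mathcal G')$, each transition out of $s\in\mathcal G$ contributes
$$\frac{\mathbf 1\{s'\in\mathcal G'\}\,\tilde\psi(s,s')}{T_1d(s)}$$
minus its conditional mean. The expected number of such transitions is $T_1d(s)$. Each pair $(s,s')$ belongs to exactly one phase, so the total variance is at most
$$\frac1{T_1}\sum_{s,s'}\frac{P(s,s')\,\tilde\psi(s,s')^2}{d(s)}\le\frac{\big(\sigma(s_0)+O^*(\varepsilon)\big)^2}{T_1}.$$

The root mean squared error is at most $2K\sigma/\sqrt T+O^*(T^{-2/3})$, so the data cost is $8K^2$. Taking $K=\lceil C'SH\log T/B\rceil$ for a suitable constant $C'$ completes the proof of Theorem 1. ∎
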